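# Counterexamples and a Tight Rate for Mirror Descent with Armijo Line Search beyond Local Relative Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Riofrío, and Cevher proved that mirror descent with Armijo line search minimizes any convex function that is locally smooth relative to the mirror map, provided the iterates are bounded. For the Euclidean mirror map, differentiability is enough. We show that for other standard mirror maps, the iterates can converge to a non-optimal point although every line search terminates.

For each mirror map whose Bregman divergence is locally comparable to a sum of powers, in dimension at least three, we find the Hölder threshold for this failure. For the $\ell_p$ mirror maps, convergence holds for all convex problems with a locally $(s-1)$-Hölder gradient, $1\le s\le2$, if and only if $s\ge\max\{p/2,2/p\}$. If $p>4$, it fails for a convex quadratic on a compact convex set.

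Over smooth mirror maps that are uniformly convex of degree $q\ge2$, with $s<q<2s$, the dimension-free worst-case error on bounded sets has exact order $k^{-(2s-q)/q}$. Finally, the local inequality $D_f\le LD_h$ cannot be relaxed to $D_f\le\omega(D_h)$ for any non-decreasing $\omega$ with $\omega(u)/u\to\infty$ at zero, even for strongly convex mirror maps in the plane.

## 1 Introduction

We study the problem
$$f^\star=\inf\{f(x)\mid x\in\mathcal X\},\tag{P}$$
with $f$ convex and differentiable and $\mathcal X\subseteq\mathbb R^d$ closed and convex. For a differentiable function $g$, write
$$D_g(x',x):=g(x')-g(x)-\langle\nabla g(x),x'-x\rangle .$$
Mirror descent repeatedly minimizes the linearization of $f$ plus a multiple of $D_h$, where $h$ is the *mirror map*. With step sizes chosen by Armijo line search, two kinds of hypotheses are known to give convergence.

1. The mirror map is Euclidean, and $f$ is merely differentiable [5, 9].
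2. The mirror map is general, the iterates are bounded, and $f$ is *locally smooth relative to* $h$: each feasible point of $\operatorname{dom}f$ has a neighborhood on which $D_f\le LD_h$ for some $L$ [12].

The first result suggests that the smoothness hypothesis in the second might be unnecessary. The following special case of Theorem 1 shows otherwise.

**Example 1.** Let $h(x)=(x_1^6+x_2^6+x_3^6)/6$, and fix any line search parameters. There are a convex quadratic $f$, a compact convex set $\mathcal X$, and an initial point for which every line search terminates, but the iterates converge to the non-optimal point $(1,0,0)$. No such example exists if the exponent $6$ is replaced by $4$.

Quadratics need not be locally smooth relative to either of these two mirror maps, so relative smoothness does not explain the difference. The explanation is the shape of small Bregman balls. If they are very elongated, the search arc can leave a point almost tangentially to the level set of $f$. The curvature of $f$ then outweighs the first-order decrease, however small the step.

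### 1.1 Related work

The closest work is that of Li, Riofrío, and Cevher [12], which localizes the relative smoothness condition of [3, 13] and builds on Auslender and Teboulle [2]. Ou, Latafat, and Themelis [15] analyze adaptive and backtracking Bregman methods without assuming bounded iterates. They still require relative smoothness on compact subsets of the interior of $\operatorname{dom}h$. Like them, we use properties of Legendre functions from [4] to remove the boundedness assumption.

For the entropy, Li and Cevher [11] proved convergence for differentiable objectives when there is a strictly positive limit point. See [8] for a related analysis on the orthant.

Two well-known negative results concern different phenomena. Bolte and Pauwels [6] showed that Bregman gradient iterates need not converge. Dragomir et al. [7] showed that the $O(1/k)$ rate under relative smoothness is optimal. In our counterexamples, the function values converge to the wrong limit.

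For Hölder gradients, Nesterov [14] obtained rates using an acceptance test with an additive tolerance. Lower bounds on Euclidean Armijo steps in this setting are standard (see, e.g., [1]), and our upper bound extends that argument.

### 1.2 Contributions

We attach an *anisotropy* $\kappa(h)$ to each mirror map of power type (Section 3). Theorem 1 shows that in dimension at least three, $\kappa(h)$ is the smoothness threshold for that particular mirror map. For the $\ell_p$ maps we also settle the critical case.

Theorem 2 gives matching upper and lower bounds over the class of smooth, uniformly convex mirror maps. The exponent of the rate tends to zero at the threshold.

Theorem 3 shows that the guarantee of [12] can fail when local relative smoothness is violated at a single point, by a factor that grows arbitrarily slowly.

## 2 Mirror Descent with Armijo Line Search

Throughout, $\|\cdot\|$ is the Euclidean norm and $h$ is a closed convex *Legendre* function. That is, $h$ is differentiable and strictly convex on $\Omega:=\operatorname{int}\operatorname{dom}h\neq\emptyset$, and $\|\nabla h\|\to\infty$ at the boundary of $\Omega$. All problems satisfy the following.

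**Assumption 1.** The set $\mathcal X$ lies in the closure of $\Omega$, and $\tilde{\mathcal X}:=\mathcal X\cap\Omega\ne\emptyset$. Either $\mathcal X$ is bounded or $h$ grows superlinearly. The convex function $f$ is finite and differentiable on $\Omega$, and $f^\star>-\infty$.

For $x\in\tilde{\mathcal X}$ and $\alpha\ge0$, define
$$x(\alpha):=\arg\min_{z\in\mathcal X}\ \alpha\langle\nabla f(x),z-x\rangle+D_h(z,x).$$
When $x$ and $\alpha$ are clear, we write
$$\Delta:=x(\alpha)-x,\qquad\gamma:=-\langle\nabla f(x),\Delta\rangle,\qquad D:=D_h(x(\alpha),x).$$

Fix $\bar\alpha>0$ and $r,\tau\in(0,1)$. The *trial steps* are $\bar\alpha,r\bar\alpha,r^2\bar\alpha,\dots$. A step is *accepted* at $x$ if $f(x(\alpha))\le f(x)-\tau\gamma$, or equivalently
$$D_f(x(\alpha),x)\le(1-\tau)\gamma.\tag{1}$$
The algorithm of [12] starts at $x_0\in\tilde{\mathcal X}$ and sets $x_k=x_{k-1}(\alpha_k)$, where $\alpha_k$ is the largest trial step accepted at $x_{k-1}$.

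We say that the algorithm *succeeds* if every line search terminates and $f(x_k)\to f^\star$. It *jams* if every line search terminates and $x_k$ converges to a non-optimal point of $\tilde{\mathcal X}$.

The following standard facts are proved in Appendix A.

**Lemma 1.**

1. The point $x(\alpha)$ exists, is unique, lies in $\tilde{\mathcal X}$, and is continuous in $(x,\alpha)$.
2. For $\alpha>0$, we have $\alpha\gamma\ge D$, and $D=0$ exactly when $x$ is optimal.
3. If $\alpha>0$, $z\in\mathcal X$, and $D_h(z,x)\le D$, then $\gamma\ge-\langle\nabla f(x),z-x\rangle$.
4. For every $u\in\tilde{\mathcal X}$,
$$D_h(u,x_k)+\sum_{j=1}^k\alpha_j\,[f(x_{j-1})-f(u)]\le D_h(u,x_0)+\frac{\bar\alpha}{\tau}[f(x_0)-f^\star].\tag{2}$$

Two of our constructions prescribe the step sizes. Fix an integer $n$ with $r^n\le1-\sqrt r$. Call $(\alpha_k)_{k\ge1}$ *sparse* if it is a subsequence of $(\bar\alpha r^{nj})_{j\ge1}$. Its tails $U_k:=\sum_{j>k}\alpha_j$ then satisfy
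$$U_k\le\alpha_{k+1}/\sqrt r\le\sqrt r\,\alpha\quad\text{for every trial step }\alpha>\alpha_{k+1}.\tag{3}$$

## 3 Anisotropy of a Mirror Map

For $s\in(1,2]$, call $f$ *$s$-smooth* if $\nabla f$ is locally Hölder on $\Omega$ with exponent $s-1$. By *1-smooth* we mean differentiable.

**Definition 1.** The mirror map $h$ is of *power type* if, for every $x\in\Omega$, there are a basis $e_1,\dots,e_d$, exponents $m_i>1$, and constants $c,C>0$ such that
$$c\sum_i|\xi_i|^{m_i}\le D_h\Big(x+\sum_i\xi_ie_i,\ x\Big)\le C\sum_i|\xi_i|^{m_i}$$
for all small $\xi$. Set $P(x):=\min_im_i$ and $Q(x):=\max_im_i$. The *anisotropy* of $h$ is
$$\kappa(h):=\sup_{x\in\Omega}Q(x)/P(x).$$

The numbers $P(x)$ and $Q(x)$ are the extreme orders of vanishing of $D_h(\cdot,x)$ along lines, so they do not depend on the basis.

**Example 2.** If $h$ has a continuous positive definite Hessian on $\Omega$, then all $m_i=2$ and $\kappa(h)=1$. This covers the Euclidean map and the Shannon, Burg, and von Neumann entropies.

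By the *$\ell_p$ mirror maps* we mean $\|x\|_p^p/p$ and $\|x\|_p^2/2$, with $1<p<\infty$.

**Proposition 1.** For $d\ge2$, both $\ell_p$ mirror maps are of power type, with $\kappa(h)=\max\{p/2,2/p\}$. At each point where $P<Q$,
$$D_h(x+v,x)=(1+o(1))\,[A(v)+B(v)]\quad\text{as }v\to0.\tag{4}$$
Here $A,B\ge0$ are continuous and positively homogeneous of degrees $Q$ and $P$, respectively, and $A+B$ vanishes only at zero.

Appendix B contains the proof.

## 4 Main Results

All results hold for arbitrary $\bar\alpha$, $r$, and $\tau$. The examples may depend on these parameters.

**Theorem 1.** Let $h$ be of power type, and let $s\in[1,2]$.

1. If $s>\kappa(h)$, or if $\kappa(h)=1$, the algorithm succeeds on every $s$-smooth problem from every $x_0\in\tilde{\mathcal X}$.
2. If $s<\kappa(h)$ and $d\ge3$, the algorithm jams for some $s$-smooth convex $f$, three-dimensional compact convex set $\mathcal X\subset\Omega$, and $x_0\in\mathcal X$. If $\kappa(h)>2$, then $f$ can be a convex quadratic.
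3. Let $\varepsilon>0$. Under the hypotheses of Statement 2, one can choose $\mathcal X$ and an $s$-smooth convex $f$, not necessarily quadratic, so that the algorithm jams from a relatively open set filling at least a fraction $1-\varepsilon$ of the volume of $\mathcal X$.

**Corollary 1.** Let $d\ge3$ and $s\in[1,2]$. With either $\ell_p$ mirror map, the algorithm succeeds on all $s$-smooth problems from all initial points if and only if
$$s\ge\max\{p/2,\ 2/p\}.$$
In particular, differentiability suffices exactly when $p=2$, and a locally Lipschitz gradient suffices exactly when $p\le4$.

For general $h$, we do not decide the case $s=\kappa(h)>1$.

The next theorem measures the slowdown near the threshold. Consider problems with $\mathcal X\subset\Omega$, $\operatorname{diam}\mathcal X\le L$, $f(x_0)-f^\star\le L$, and
$$L^{-1}\|x'-x\|^q\le D_h(x',x)\le L\|x'-x\|^2,\qquad D_f(x',x)\le L\|x'-x\|^s\tag{5}$$
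for all $x,x'\in\mathcal X$. Call this class $\mathcal C(s,q,L)$. Here $q/2$ plays the role of the anisotropy.

**Theorem 2.** Let $1<s\le2\le q$ and $s<q<2s$.

1. Every problem in $\mathcal C(s,q,L)$ satisfies
$$f(x_k)-f^\star\le Ck^{-(2s-q)/q},$$
where $C$ depends only on $s,q,L,\bar\alpha,r,\tau$.
2. There are $L,c>0$, depending only on $s,q,\bar\alpha,r,\tau$, with the following property. For every large $k$, some $(f,h,\mathcal X,x_0)\in\mathcal C(s,q,L)$ in dimension $O(\log k)$ satisfies
$$f(x_k)-f^\star\ge ck^{-(2s-q)/q}.$$

The mirror map in Statement 2 is constructed for the purpose. The slowdown is caused by the line search. Indeed, (5) and Young's inequality give $D_f\le D_h/\alpha+C\alpha^{s/(q-s)}$. The usual analysis with the constant step $\alpha=k^{-(q-s)/q}$ then gives error $O(k^{-s/q})$ for the best iterate. For $s=2$ and $q\uparrow4$, this exponent tends to $1/2$, while that of Armijo line search tends to zero.

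Without a quantitative upper bound on $D_h$, the linear inequality assumed in [12] leaves no slack.

**Theorem 3.** Let $\omega:[0,\infty)\to[0,\infty)$ be non-decreasing, with $\omega(u)/u\to\infty$ as $u\downarrow0$. On $\mathcal X=\mathbb R^2$, there are a differentiable strongly convex $h$ and a differentiable coercive convex $f$ with the following properties.

1. Near every point other than the origin, $f$ is smooth relative to $h$.
2. Near the origin, $D_f(x',x)\le\omega(D_h(x',x))$.
3. From some initial point, the algorithm jams at the origin.

## 5 Proof of Theorem 1 and Corollary 1

The letters $c,C$ denote positive constants that may change from line to line.

### 5.1 Proof of Statement 1

Each line search restarts from $\bar\alpha$, so a pointwise condition is enough.

**Lemma 2.** Suppose that at every non-optimal $x\in\tilde{\mathcal X}$, we have $D_f(x(\alpha),x)=o(\gamma)$ as $\alpha\downarrow0$. Then the algorithm succeeds.

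*Proof.* By (1) and Lemma 1, every line search terminates and $f(x_k)$ is non-increasing. Suppose that its limit $f_\infty$ exceeds $f^\star$. Moving a near-minimizer slightly toward $x_0$ gives $u\in\tilde{\mathcal X}$ with $f(u)<f_\infty$. By (2), $\sum_k\alpha_k<\infty$ and $D_h(u,x_k)$ is bounded.

For $w$ in a small ball around zero, the inequality $D_h(u+w,x_k)\ge0$ gives
$$\langle\nabla h(x_k),w\rangle\le D_h(u,x_k)+h(u+w)-h(u).$$
Hence $\nabla h(x_k)$ is bounded. Since $h(x_k)\le h(u)+\langle\nabla h(x_k),x_k-u\rangle$, Assumption 1 implies that $x_k$ is bounded.

Let $\bar x$ be a limit point. It lies in $\Omega$ by the Legendre property, and $f(\bar x)=f_\infty>f^\star$. Some trial step $\alpha$ therefore satisfies (1) strictly at $\bar x$. By continuity, it is accepted near $\bar x$. Thus $\alpha_k\ge\alpha$ infinitely often, contradicting summability. ∎

Fix a non-optimal $x\in\tilde{\mathcal X}$ and a vector $v\in\mathcal X-x$ with $\langle\nabla f(x),v\rangle<0$. For small $\sigma>0$, we have $D_h(x+\sigma v,x)\le C\sigma^P$. Apply part 3 of Lemma 1 with $z=x+\sigma v$ and $\sigma=(D/C)^{1/P}$. For small $\alpha$, this gives
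$$\gamma\ge cD^{1/P}\ge c\|\Delta\|^{Q/P}.\tag{6}$$

If $s>Q/P$, then $D_f(x(\alpha),x)=O(\|\Delta\|^s)=o(\gamma)$. If $P=Q$, differentiability gives $D_f(x(\alpha),x)=o(\|\Delta\|)=o(\gamma)$. Lemma 2 applies in both cases. ∎

### 5.2 Proof of Statement 2

The iterates will move along an edge of $\mathcal X$ toward the apex of a power cone. Every trial step that passes the apex is deflected in a direction where $h$ is flat, and it increases $f$.

**The problem.** By increasing $s$, we may assume $s>1$, and $s=2$ if $\kappa(h)>2$. Choose $\bar x\in\Omega$ with $Q/P>s$. Take three of its basis vectors $e_1,e_2,e_3$, with exponents $P$, $Q$, and $m\in[P,Q]$. We use coordinates $x=(t,y,z)$ on the corresponding affine space and set
$$H(x):=D_h(\bar x+te_1+ye_2+ze_3,\ \bar x).$$
On this space, $H$ and $h$ have the same Bregman divergence. Choose $\rho>0$ such that the cube $[-\rho,\rho]^3$ lies in $\Omega$ and $H$ is comparable to $|t|^P+|y|^Q+|z|^m$ on it.

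For small $\alpha>0$, put $\lambda:=\alpha^{1/(P-1)}$. There is a constant $C_0$ such that every point of the cube with $H(x)\le\alpha|t|$ satisfies
$$|t|\le C_0\lambda,\qquad H(x)\le C_0\lambda^P,\qquad|\partial_yH(x)|\le C_0\alpha\lambda^{1-P/Q},\qquad|\partial_zH(x)|\le C_0\alpha.\tag{7}$$
The first two bounds follow from $c|t|^P\le H(x)\le\alpha|t|$. For the others, move $y$ by $\pm\lambda^{P/Q}$, or $z$ by $\pm\lambda^{P/m}$. The value of $H$ remains $O(\lambda^P)$. Convexity then bounds the two derivatives by $C\lambda^{P-P/Q}$ and $C\lambda^{P-P/m}\le C\alpha$.

Put $M:=1+2C_0/r$. Choose $a\in(0,1)$ so small that
$$\beta:=a+(1-a)P/Q<1/s.$$
For a number $t_0\in[-\rho,0)$ specified below, define
$$f(x):=-t+Mz+|y|^s,\qquad\mathcal X:=\{x\mid 0\le y,z\le\rho,\ \ t_0\le t\le y^az^{1-a}\}.$$
Both are convex, and $f$ extends to $\mathbb R^d$ by ignoring the other coordinates.

Let $v:=(1,K,b)$, where $b:=(1-\sqrt r)/(8M)$ and $K^ab^{1-a}=1$. For small $\sigma>0$, we have $\sigma v\in\mathcal X$ and $f(\sigma v)<0$. Hence the origin is not optimal.

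For small $U\ge0$, let $\pi_U=(t,0,0)$ be the point with $t\le0$ and $\partial_tH=-U$. It is unique, depends continuously on $U$, and satisfies $\pi_0=0$. Convexity gives $H(\pi_U)\le U|t|$. Thus (7) holds at $\pi_U$ whenever $U\le\alpha$.

**Lemma 3.** There is $\alpha_0>0$, independent of $t_0$ and of the sign of $e_2$, with the following property. If $0<\alpha\le\alpha_0$, $U\le\sqrt r\,\alpha$, $\pi_U\in\mathcal X$, and $\partial_yH(\pi_U)\le0$, then $f(\pi_U(\alpha))>f(\pi_U)$.

*Proof.* The trial point $x=(t,y,z):=\pi_U(\alpha)$ maximizes $J:=\langle w,\cdot\rangle-H$ over $\mathcal X$, where
$$w=\big(\alpha-U,\ \partial_yH(\pi_U),\ \partial_zH(\pi_U)-\alpha M\big).$$
By the hypotheses and (7),
$$(1-\sqrt r)\alpha\le w_1\le\alpha,\qquad-C_0\alpha\lambda^{1-P/Q}\le w_2\le0,\qquad-2M\alpha\le w_3\le0.$$

Since $J(x)\ge J(0)=0$, we have $H(x)\le\alpha|t|$. So (7) holds at $x$, and $y,z<\rho$ for small $\alpha$.

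For small $\alpha$, we also have $\langle w,v\rangle\ge(1-\sqrt r)\alpha/2$. Moreover, $H(\sigma v)\le C\sigma^P$. Taking $\sigma$ to be a small multiple of $\lambda$ gives
$$w_1t\ge J(x)\ge J(\sigma v)\ge c\lambda^P.$$
Therefore $t\ge c\lambda$, and in particular $y,z>0$.

The curve $\sigma\mapsto(t,e^{(1-a)\sigma}y,e^{-a\sigma}z)$ stays in $\mathcal X$ for small $|\sigma|$. The derivative of $J$ along it vanishes at zero, so
$$(1-a)\,y\,[w_2-\partial_yH(x)]=a\,z\,[w_3-\partial_zH(x)].$$
The left bracket has absolute value at most $2C_0\alpha\lambda^{1-P/Q}$. The right bracket is at most $-\alpha$. Hence $z\le Cy\lambda^{1-P/Q}$, and
$$c\lambda\le t\le y^az^{1-a}\le Cy\,\lambda^{(1-a)(1-P/Q)}.$$
Thus $y\ge c\lambda^\beta$, and
$$f(x)-f(\pi_U)\ge c\lambda^{s\beta}-2C_0\lambda.$$
This is positive for small $\alpha$, because $s\beta<1$. None of the constants depends on $t_0$ or on the sign of $e_2$. ∎

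**The step sizes.** Multiplying $f$ by a positive constant has the same effect as multiplying $\bar\alpha$ by it. We may therefore assume that $\bar\alpha\le\alpha_0$, that (7) holds for $\alpha\le\bar\alpha$, and that $\pi_U$ lies in the cube for $U\le\bar\alpha$.

We need a sparse sequence along which $\partial_yH(\pi_{U_k})$ is monotone. For the $\ell_p$ maps in the standard basis, this derivative is zero, and any sparse sequence works.

In general, we use the Galvin–Prikry theorem [10]. It states that for every Borel family of infinite subsets of $\mathbb N$, in the product topology, there is an infinite set whose infinite subsets lie either all inside or all outside the family.

For infinite $E\subseteq\{1,2,\dots\}$, define
$$g(E):=\partial_yH(\pi_{U(E)}),\qquad U(E):=\sum_{j\in E}\bar\alpha r^{nj}.$$
The function $g$ is continuous, so the family $\{E\mid g(E)\le g(E\setminus\{\min E\})\}$ is Borel. The theorem gives a set along whose tails $g$ is monotone, and this set defines the required sparse sequence.

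The values $\partial_yH(\pi_{U_k})$ tend to zero. After replacing $e_2$ by $-e_2$ if necessary, they are non-decreasing, and hence non-positive.

**The iterates.** Set $x_k:=\pi_{U_k}$, and let $t_0$ be the first coordinate of $x_0$. Consider the vector
$$\alpha_{k+1}\nabla f(x_k)+\nabla H(x_{k+1})-\nabla H(x_k).$$
Its first entry is $-\alpha_{k+1}-U_{k+1}+U_k=0$. Its second entry is non-negative by monotonicity. Its third is at least $M\alpha_{k+1}-2C_0U_k\ge0$, by (3) and (7).

Since $y,z\ge0$ on $\mathcal X$, this verifies the optimality condition for $x_{k+1}=x_k(\alpha_{k+1})$. The step is accepted because $f$ is linear on the $t$-axis. Every larger trial step is rejected, by (3) and Lemma 3. The algorithm therefore generates $(x_k)$, which converges to the origin. ∎

### 5.3 Proof of Statement 3

Discarding initial iterates and adjusting $t_0$, we can make $\eta:=|t_0|$ arbitrarily small. Put $\ell(x):=t+y+z$. Take a convex $\varphi$ with Lipschitz derivative that vanishes on $(-\infty,\eta]$ and has slope one on $[2\eta,\infty)$. For large $T$, define
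$$\tilde f:=f+T\,\varphi\circ\ell.$$

We have $\tilde f\ge f$, with equality near the iterates and near the origin. So the algorithm still jams from $x_0$.

Let $x\in\mathcal X$ satisfy $\ell(x)>4\eta/(1-\tau)$. For large $T$, uniformly in $x$, all entries of $\bar\alpha\nabla\tilde f(x)+\nabla H(x_0)-\nabla H(x)$ are positive. The point $x_0$ minimizes each coordinate over $\mathcal X$, so $x(\bar\alpha)=x_0$. This step is accepted, since
$$\tilde f(x)-\tilde f(x_0)-\tau\langle\nabla\tilde f(x),x-x_0\rangle\ge T\,[\ell(x)-2\eta-\tau(\ell(x)+\eta)]-C\ge T\eta-C.$$
The algorithm thus jams from every such $x$. The remaining part of $\mathcal X$ has diameter $O(\eta)$, while the volume of $\mathcal X$ is bounded away from zero. ∎

### 5.4 Proof of Corollary 1

By Theorem 1 and Proposition 1, only the case $s=\kappa(h)>1$ remains. By Section 5.1, it suffices to prove $\|\Delta\|^{Q/P}=o(\gamma)$ at non-optimal points with $P<Q$.

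With $A,B$ as in (4), define
$$R:=\sup\left\{\frac{-\langle\nabla f(x),v\rangle}{B(v)^{1/P}}\ \middle|\ v\in\mathcal X-x,\ \langle\nabla f(x),v\rangle<0\right\}\in(0,\infty].$$
For fixed $v$, we have $D_h(x+\sigma v,x)=\sigma^P(B(v)+o(1))$. The argument for (6) therefore gives $\liminf_{\alpha\downarrow0}\gamma/D^{1/P}\ge R$.

If $R=\infty$, we are done, because $\|\Delta\|^Q=O(D)$.

Otherwise, $\gamma\le R\,B(\Delta)^{1/P}$ by the definition of $R$. Hence $B(\Delta)\ge(1-o(1))D$, and (4) gives $A(\Delta)=o(D)$. By homogeneity,
$$\|\Delta\|^Q\le C\,[A(\Delta)+B(\Delta)^{Q/P}]=o(D).$$
Together with (6), this proves the claim. ∎

## 6 Proof of Theorem 2

### 6.1 Proof of Statement 1

Suppose that $f(x)-f^\star\ge\varepsilon>0$, and let $x^\star$ be a minimizer. Apply part 3 of Lemma 1 to $z=x+\sigma(x^\star-x)$ with $\sigma=(D/L^3)^{1/2}\le1$. This gives $\gamma\ge\sigma\varepsilon\ge c\varepsilon\|\Delta\|^{q/2}$.

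If $\alpha$ is rejected, then $(1-\tau)\gamma<L\|\Delta\|^s$. Consequently $\|\Delta\|^{s-q/2}\ge c\varepsilon$, and
$$\alpha\ge D/\gamma\ge c\|\Delta\|^{q-s}\ge c\,\varepsilon^{2(q-s)/(2s-q)}.$$
In particular, every line search terminates.

Take $\varepsilon=f(x_k)-f^\star\le L$, assumed positive. Each of $\alpha_1,\dots,\alpha_k$ is either $\bar\alpha$ or $r$ times a rejected step, so it obeys the same bound with a smaller $c$. By (2), $\varepsilon\sum_{j\le k}\alpha_j\le C$. Thus $k\,\varepsilon^{q/(2s-q)}\le C$. ∎

### 6.2 Proof of Statement 2

We force every line search to backtrack exactly $m$ times. The dual iterates follow $m$ helices at once, one for each trial step to be rejected. The $j$-th such step leaves the $j$-th helix, which causes a large primal displacement. All constants in this subsection are independent of $m$.

Identify $\mathbb R^2$ with $\mathbb C$. For $w>0$ and $b\in(0,1]$, let $\psi_{w,b}$ be the convex Huber function with
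$$\psi_{w,b}(0)=0,\qquad\nabla\psi_{w,b}(v)=\frac{w^b\,v}{\max\{|v|,w\}}.$$

**Lemma 4.** Let $w_1,\dots,w_m$ be a geometric sequence with ratio greater than one. Then $\sum_j\psi_{w_j,b}(v_j)$ has a $b$-Hölder gradient, with a constant depending only on $b$ and the ratio.

*Proof.* Under a displacement $\xi$, block $j$ of the gradient changes by at most $\min\{2w_j^b,\ w_j^{b-1}|\xi_j|\}$. Use the first bound when $w_j\le\|\xi\|$ and the second otherwise. In each group, the squares sum to $O(\|\xi\|^{2b})$. ∎

**Parameters.** Put $\beta:=(1-r)/8$ and $K:=16/\beta$. For a small constant $c_0$, define
$$\alpha:=\bar\alpha r^m,\qquad\delta:=(c_0\alpha)^{q/(2q-2s)},\qquad\varepsilon:=\delta/\alpha=c_0\,\delta^{(2s-q)/q}.$$
For $1\le j\le m$, define
$$\lambda_j:=\delta r^{-j},\quad Y_j:=(K\varepsilon\lambda_j)^{1/s},\quad w_j:=Y_j^{q-1},\quad\rho_j:=w_j/\beta,\quad S_j:=Y_j\rho_j/\lambda_j^2.$$
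Because $q<2s$, the $S_j$ decrease geometrically, and
$$S:=\sum_jS_j\le\frac{(Kc_0)^{q/s}}{\beta\,(1-r^{2-q/s})}.$$
Fix $c_0$ so that $S\le(1-\tau)/8$. Since $\lambda_m=\bar\alpha\varepsilon\to0$, for large $m$ we have $\lambda_j\le1$ and $w_j\le Y_j\le1$.

Define the complex numbers
$$\eta_j:=-\frac{\rho_j(e^{i\delta/\lambda_j}-1)}{\alpha Y_j^{s-2}},\qquad G_j:=\rho_j-\frac{w_j}{Y_j}\Big(\eta_j-\frac{w_j}8\Big).$$
They satisfy
$$|\eta_j|\le Y_jS_j/K\le Y_j/8,\qquad|G_j-\rho_j|\le w_j/4,\qquad|G_j|\le2\rho_j.\tag{8}$$

**The problem.** Let $\Gamma_j(u):=G_je^{iu/\lambda_j}$. On $\mathbb R\times\mathbb C^m$, set
$$f(t,y):=-\varepsilon t+\sum_j\psi_{Y_j,\,s-1}(y_j),$$
$$\Phi(u,v):=u^2+\frac\beta{16}\|v\|^2+\sum_j\psi_{w_j,\,1/(q-1)}\big(v_j-\Gamma_j(u)\big).$$
The mirror map is the convex conjugate $h:=\Phi^*$.

We check (5). The bound on $D_f$ follows from Lemma 4.

The $j$-th summand of $\Phi$ is a supremum of functions $\langle p,v_j-\Gamma_j(u)\rangle-\text{const}$ with $|p|\le Y_j$. Since $Y_j|\Gamma_j''|\le2S_j$, it becomes convex when $S_ju^2$ is added. Hence
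$$\Phi-(1-S)u^2-\tfrac\beta{16}\|v\|^2\quad\text{is convex}.\tag{9}$$
So $\Phi$ is strongly convex and differentiable. It follows that $h$ is Legendre with a Lipschitz gradient, and $\nabla h=(\nabla\Phi)^{-1}$.

Next, $\sum_j|\Gamma_j'|^2\le4S/\beta$, so the map $(u,v)\mapsto v-\Gamma(u)$ is Lipschitz. Let $p(u,v)$ be the vector of gradients of the Huber functions in $\Phi$, evaluated at $v-\Gamma(u)$. It is $1/(q-1)$-Hölder by Lemma 4, and
$$\nabla\Phi=\big(2u-\langle p,\Gamma'(u)\rangle,\ \tfrac\beta8v+p\big).$$
Using $\sum_jY_j|\Gamma_j''|\le2S$, we obtain
$$D_\Phi(\theta+\xi,\theta)\le C\big(\|\xi\|^2+\|\xi\|^{q/(q-1)}\big).$$
For $\theta=\nabla h(x)$, conjugacy gives
$$D_h(x+z,x)=\sup_\xi\ \langle\xi,z\rangle-D_\Phi(\theta+\xi,\theta).$$
Choosing $\xi$ to be a small multiple of $\|z\|^{q-2}z$ yields $D_h(x+z,x)\ge c\|z\|^q$ for bounded $z$. Thus (5) holds on every ball of fixed radius.

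**The iterates.** We first ignore the constraint. For $l\ge0$, define
$$\theta_l:=\big(l\delta,\ (\rho_je^{il\delta/\lambda_j})_j\big),\qquad x_l:=\nabla\Phi(\theta_l).$$
By (8), each Huber function in $\Phi$ is evaluated in its quadratic region at $\theta_l$. The $y_j$-coordinate of $x_l$ is therefore $\eta_je^{il\delta/\lambda_j}$, which lies in the quadratic region of $\psi_{Y_j,s-1}$. The definition of $\eta_j$ now gives
$$\theta_{l+1}=\theta_l-\alpha\nabla f(x_l).$$

**The step $\alpha$ is accepted.** By (9),
$$\gamma=\alpha^{-1}\langle\theta_{l+1}-\theta_l,\ x_{l+1}-x_l\rangle\ge\delta^2/\alpha=\varepsilon\delta.$$
By (8),
$$D_f(x_{l+1},x_l)\le\sum_j\frac{Y_j^{s-2}|\eta_j|^2\delta^2}{2\lambda_j^2}\le\sum_j\frac{\varepsilon\delta^2S_j^2}{2K\lambda_j}\le S^2\varepsilon\delta.$$
So (1) holds.

**Every larger step is rejected.** Fix $1\le j\le m$ and put $N:=r^{-j}$. The step $N\alpha$ leads to the dual point $\theta_l+\lambda_j\zeta$, where
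$$\zeta:=(\theta_{l+1}-\theta_l)/\delta=-\nabla f(x_l)/\varepsilon.$$
The first entry of $\zeta$ is one, and its block $j'$ has modulus at most $\rho_{j'}/\lambda_{j'}$. Along the direction $\zeta$, the derivative of $\Phi$ is therefore Lipschitz with constant at most
$$2+S/8+9S/\beta+2S\le2/\beta.$$
Consequently $0<\gamma\le2\varepsilon\lambda_j/\beta=Y_j^s/8$.

Block $v_j$ of the dual trial point satisfies $|v_j|\le2\rho_j$ and
$$|v_j|^2/\rho_j^2=1+2N(N-1)\big(1-\cos(1/N)\big)\ge1+\tfrac23(1-r)\ge(1+2\beta)^2.$$
Hence $|v_j|\ge\rho_j+2w_j$. By (8), $|v_j-\Gamma_j(u)|\ge w_j$, so $|p_j|=Y_j$.

The primal trial point thus has $|y_j|\ge Y_j-\beta|v_j|/8\ge3Y_j/4$. In contrast, $|y_j|\le Y_j/8$ at $x_l$. A Bregman divergence is non-decreasing along rays from its base point, and $\psi_{Y_j,s-1}$ is quadratic within distance $Y_j/2$ of this base point. Therefore
$$D_f(x_l(N\alpha),x_l)\ge\tfrac12Y_j^{s-2}(Y_j/2)^2=Y_j^s/8\ge\gamma,$$
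and (1) fails.

**The error.** The sums $\sum\rho_j^2$, $\sum Y_j^2$, $\sum Y_j^s$, and $\sum\rho_j^2/\lambda_j^2$ are bounded independently of $m$. So for $l\le1/\delta$, all iterates and trial points have norm at most $R-1$, for a constant $R$.

Let $\mathcal X$ be the ball of radius $R$ centered at zero. The constraint changes none of these steps, $f^\star=-\varepsilon R$, and $f(x_0)-f^\star\le C$. For $l\le1/\delta$,
$$f(x_l)-f^\star\ge\varepsilon=c_0\,\delta^{(2s-q)/q}.$$
Given a large $k$, take the least $m$ with $\delta\le1/k$. Then $\delta\ge c/k$ and $m=O(\log k)$, which completes the proof. ∎

## 7 Proof of Theorem 3

### 7.1 The objective function

Choose $\varepsilon_j>0$ such that $\varepsilon_{j+1}\le\varepsilon_j/2$ and $\omega(u)\ge j^2u$ on $[0,\varepsilon_j]$. For $w\ge0$, set
$$\sigma(w):=w+\sum_{j\ge1}\min\{w,\varepsilon_j\},\qquad F(w):=\int_0^w\sigma.$$
The function $\sigma$ is concave and increasing, and $F(w)/w^2\to\infty$ as $w\downarrow0$. Moreover,
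$$\sigma(w)\le(j+3)w\quad\text{for }\varepsilon_{j+1}<w\le\varepsilon_j.\tag{10}$$

For $x=(t,y)$, define
$$N(x):=t+\|x\|,\qquad f(x):=-t+F(N(x)).$$
This function is convex, differentiable, and coercive. Its gradient is $(-1,0)$ on the half-axis $\{t\le0,\ y=0\}$. In particular, the origin is not optimal.

Away from zero, $\|\nabla N\|^2=2N/\|x\|$ and $\|\nabla^2N\|=1/\|x\|$. Where $N>0$, concavity bounds the one-sided slopes of $\sigma$ at $N$ by $\sigma(N)/N$. The local Lipschitz modulus of $\sigma(N)\nabla N$ is therefore at most $3\sigma(N)/\|x\|$ there. By continuity across the half-axis, $\nabla f$ is locally Lipschitz away from the origin.

Now let $0<\|x'\|\le\|x\|$ and $\xi:=\|x-x'\|\le2\|x\|$. Concavity of $\sigma$ gives
$$\|\nabla f(x)-\nabla f(x')\|\le2\sigma(2\xi)+\sigma(2\|x\|)\frac{2\xi}{\|x\|}\le8\sigma(\xi).$$
By symmetry and continuity, the bound $8\sigma(\xi)$ holds for all pairs. By (10), $D_f(x',x)\le8(j+3)\xi^2$ whenever $\varepsilon_{j+1}<\xi\le\varepsilon_j$.

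Suppose that $D_h(x',x)\ge\mu\xi^2$ for some $\mu>0$. For large $j$, we then have
$$\omega(D_h(x',x))\ge j^2\mu\xi^2\ge D_f(x',x).$$
Thus Statements 1 and 2 hold for every differentiable strongly convex $h$.

### 7.2 The mirror map

Fix a sparse sequence $(\alpha_k)$ with tails $U_k$, and set
$$\Lambda:=\{\alpha-U_k\mid k\ge0,\ \alpha\text{ a trial step},\ \alpha>\alpha_{k+1}\}\subset(0,\bar\alpha].$$
This set lies in a countable compact set, so it is nowhere dense. Choose disjoint closed intervals $I_1,I_2,\dots\subset(0,\bar\alpha)\setminus\Lambda$ of positive length that decrease to zero.

Choose $c_j>0$ so small that $c_{j+1}\le c_j/2$, $c_j\le|I_j|$, $2c_j\bar\alpha\le1$, and
$$F(w)\ge8w^2/|I_j|\quad\text{for }0\le w\le2c_j\bar\alpha.$$
Let $W$ be the function with Lipschitz derivative that vanishes on $(-\infty,0]$, with $W''=c_j/|I_j|$ on $I_j$ and $W''=0$ elsewhere. It is convex and positive on $(0,\infty)$, and $W'$ is bounded.

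For $u\in\Lambda$, let $j$ be the least index for which $I_j$ lies to the left of $u$. Then $W'(u)\le2c_j$ and $c_j|I_j|/2\le W(u)\le2c_j\bar\alpha$. Hence
$$W(u)W'(u)\le4W(u)^2/|I_j|\le F(W(u))/2.\tag{11}$$

Put $B:=1/(1-\sqrt r)$. Let $A$ be the even function with $A(0)=A'(0)=0$ and
$$A''(u)=\frac{\min\{1,\ F(W(|u|/B))\}}{8B\bar\alpha}.$$
It is strictly convex and superlinear, and
$$A'(Bu)\le F(W(u))/8\quad\text{for }0<u\le\bar\alpha.\tag{12}$$

Let $\psi$ be a primitive of $w\mapsto\min\{1,\max\{w,0\}\}$, and define
$$\Phi(u,v):=A(u)+v^2/2+\psi(v+W(u)),\qquad h:=\Phi^*.$$
The function $\Phi$ is strictly convex and superlinear, with a Lipschitz gradient. Thus $h$ is finite, differentiable, and strongly convex, and $\nabla h=(\nabla\Phi)^{-1}$.

### 7.3 Proof of Statement 3

Set $x_k:=\nabla\Phi(-U_k,0)=(-A'(U_k),0)$. Then $x_k(\alpha)=\nabla\Phi(\alpha-U_k,0)$. The step $\alpha_{k+1}$ leads to $x_{k+1}$, and it is accepted because $f$ is linear on the negative $t$-axis.

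For a larger trial step $\alpha$, put $u:=\alpha-U_k\in\Lambda$. By (3), both $u$ and $U_k$ are at most $Bu$. The trial point is
$$x_k(\alpha)=\big(A'(u)+W(u)W'(u),\ W(u)\big),$$
and $N(x_k(\alpha))\ge W(u)$. By (11) and (12),
$$f(x_k(\alpha))-f(x_k)\ge F(W(u))-W(u)W'(u)-A'(u)-A'(U_k)\ge F(W(u))/4>0.$$
So this step is rejected. The algorithm generates $(x_k)$ and jams at the origin. ∎

## Appendix A. Proof of Lemma 1

Let $h_{\mathcal X}$ equal $h$ on $\mathcal X$ and $+\infty$ elsewhere. By Assumption 1, $h_{\mathcal X}-\langle\theta,\cdot\rangle$ attains its minimum for every $\theta$. The subdifferential sum rule applies, and $\partial h$ is empty outside $\Omega$ [16, Theorems 23.8 and 26.1]. So the minimizer lies in $\tilde{\mathcal X}$ and is unique.

It follows that $h_{\mathcal X}^*$ is finite and differentiable, hence continuously differentiable. Part 1 follows from
$$x(\alpha)=\nabla h_{\mathcal X}^*\big(\nabla h(x)-\alpha\nabla f(x)\big).$$

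For every $z\in\mathcal X$, the definition of $x(\alpha)$ gives
$$-\alpha\gamma+D\le\alpha\langle\nabla f(x),z-x\rangle+D_h(z,x).$$
This proves part 3, and $z=x$ gives $\alpha\gamma\ge D$. The optimality condition for $x(\alpha)=x$ is that of (P), which completes part 2.

For part 4, let $\gamma_j$ be the value of $\gamma$ at iteration $j$. Convexity, the optimality condition for $x_j$, and the three-point identity give
$$\alpha_j[f(x_{j-1})-f(u)]\le\alpha_j\gamma_j+\alpha_j\langle\nabla f(x_{j-1}),x_j-u\rangle\le\alpha_j\gamma_j+D_h(u,x_{j-1})-D_h(u,x_j).$$
Sum over $j$, using $\alpha_j\le\bar\alpha$ and $\tau\gamma_j\le f(x_{j-1})-f(x_j)$. This is the argument of [2, 12]. ∎

## Appendix B. Proof of Proposition 1

At $x=0$, the function $D_h(v,0)=h(v)$ is homogeneous, so $P=Q$.

Let $x\ne0$, with support $J$ and zero set $I$. For either mirror map, there is $c>0$ such that
$$D_h(x+v,x)=D_h(x+v_J,x)+(c+o(1))\|v_I\|_p^p.$$
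The restriction of $h$ to $\mathbb R^J$ is twice continuously differentiable near $x$. Put $\Sigma:=\operatorname{diag}(|x_i|^{p-2})_{i\in J}$.

For $\|\cdot\|_p^p/p$, the restricted Hessian is $(p-1)\Sigma$. For $\|\cdot\|_p^2/2$, it is
$$(p-1)\|x\|_p^{2-p}\,\Sigma+(2-p)\|x\|_p^{2-2p}\,(\Sigma x_J)(\Sigma x_J)^{\mathsf T}.$$
By the Cauchy–Schwarz inequality, this is at least $\min\{1,p-1\}\|x\|_p^{2-p}\Sigma$.

In both cases, $D_h(x+v,x)$ is asymptotic to a positive definite quadratic form in $v_J$ plus $c\|v_I\|_p^p$. The exponents are $2$ on $J$ and $p$ on $I$. This gives both the value of $\kappa(h)$ and (4). ∎
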